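\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\Vb}{V_{\mathrm{batch}}}
\newcommand{\Vt}{V_{\mathrm{tree}}}
\newcommand{\wout}{w^{\mathrm{out}}}

\begin{document}

\title{Scheduling the Grid Instead of the Candidates:\\ A Sharp Depth--Budget Law for Noise Search in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

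\begin{abstract}
Inference-time search improves a diffusion sampler by drawing several noise candidates at each step and keeping one. Cao, Tang, Li and Zheng asked how $B$ function evaluations should be divided among the $T$ steps, and solved a leading-order surrogate by water-filling. We ask what happens if the scheduler may also cut the noise of a step into independent Gaussian pieces, which leaves the sampler's law unchanged, and select each piece separately. This problem can be solved end to end. Write the score of an unsearched sample as $q(Z)$, with $Z$ standard normal and $q$ nondecreasing, and let $a_K$ be the expected maximum of $K$ standard normals. First, with $n\ge 2T$ pieces and $B=nK$ evaluations, $K\ge5$, the best expected score lies between $q(a_K\sqrt{n-T})$ and $q(a_K\sqrt n)$, up to an error of order $B^{1/6}$ times the Lipschitz constant of the score. This holds for every Lipschitz drift and verifier, uniformly in the dimension, and it is attained with the same number of candidates on every piece. Second, if the number of pieces is free, the best number of candidates is five and the value is $q(0.520\sqrt B)$ for $B\gg T$. Third, the best tree search, with backtracking, particles and full knowledge of the model, reaches $q(0.636\sqrt B)$. A single forward pass that accepts 27 percent of its candidates matches it. We also give a black-box splitting operator whose leading-order gain at a step grows like $\sqrt K$, where best-of-$K$ gains $\sqrt{2\log K}$.
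\end{abstract}

\medskip
\noindent\textbf{Key words:} computational budget allocation; diffusion models; tree search; Gaussian order statistics; optimal transport

\section{Introduction}
\label{sec:intro}

A stochastic diffusion sampler injects fresh Gaussian noise at each of its $T$ steps. Given extra computation, it can draw several candidates for that noise, score them with a verifier, and continue from the most promising one \citep{li2024,ma2025,ramesh2025}. \citet{cao2026} treat the resulting design question as resource allocation. They show that $K$ candidates at step $t$ gain about $\sigma_ta_K$, where $\sigma_t$ is the sensitivity of the step and $a_K$ is the expected maximum of $K$ standard normal variables. Maximizing $\sum_t\sigma_ta_{K_t}$ under a budget then gives a water-filling schedule, with more candidates at the more sensitive steps.

That formulation takes for granted that selection happens once per solver step. The sampler does not require this. A standard Gaussian vector has the law of $\sum_j\sqrt{\ell_j}\,\xi_j$ whenever the $\xi_j$ are independent standard Gaussians and $\sum_j\ell_j=1$, and the pieces $\xi_j$ can be selected one after another. If a step is cut into $r$ equal pieces with $K$ candidates each, the same factorization predicts a gain of $\sigma_ta_K\sqrt r$ for $rK$ evaluations. The scheduler therefore has a second decision, the grid on which it selects. What is the best schedule when it controls both the grid and the counts, and what score does that schedule reach?

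The enlarged problem has a simpler answer than the original one. It can be solved for the expected score of the final sample, without linearizing the verifier or ignoring the effect of early selections on later ones. We make four contributions.

First, we solve the problem for linear scores, where the surrogate of \citet{cao2026} is exact. Uneven candidate counts lose their advantage. Every piece receives the same count, and step $t$ is cut into a number of pieces proportional to $\sigma_t^2$ (Theorem~\ref{thm:linear}).

Second, we prove a depth--budget law for all Lipschitz samplers and verifiers. With $n\gg T$ pieces and $nK$ evaluations, the best score is the quantile of the unsearched score distribution at level $\Phi(a_K\sqrt n)$, up to errors that do not depend on the dimension (Theorem~\ref{thm:main}). This is our main result. Both bounds hold on each instance, so two instances with the same score distribution have the same optimal value to this accuracy, whatever their geometry.

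Third, we determine the value of richer search. \citet{cao2026} exclude stopping within a step from their exact analysis, and their Appendix~C asks when backtracking raises the score. Once the grid is free, stopping saves $33.2$ percent of the budget of the best fixed-count policy, which uses five candidates per piece. Backtracking, beams and particles save nothing further to leading order (Corollary~\ref{cor:free}). We also show that $O(T\log(B/T))$ evaluations with splitting match $B$ evaluations without it (Corollary~\ref{cor:fixed}).

Fourth, we turn splitting into a local search operator that needs only the usual verifier scores, and we bound its gain under exact score comparisons (Proposition~\ref{prop:operator}).

\subsection{Related Literature}

\emph{Inference-time search.} Stepwise selection \citep{li2024}, selection over blocks of steps \citep{singh2025}, early acceptance \citep{kim2025} and particle resampling \citep{singhal2025} all assemble their output from unmodified noise draws when they use the sampler's own transitions. Our upper bound covers every such procedure. \citet{singh2025} study the trade-off between block length and candidate count experimentally, for blocks of at least one step. Other methods alter the noise, by local perturbation \citep{ramesh2025} or by combining candidates linearly \citep{yeh2025}. They lie outside our class and can beat our constants on linear scores.

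\emph{Limits of selection.} The usual bound on the reward of a selection rule goes through its relative entropy \citep{beirami2024,mroueh2024}. That route is not sharp here. A selection can create $1/e$ nats per evaluation, which leads to the constant $\sqrt{2/e}=0.858$ in place of $0.636$. \citet{azarmehr2026} prove that, for the expected hitting time in a known Markov chain with rewinding, an optimal search tree is a caterpillar. We work with a hard budget and compute the value. Charging each evaluation its excess over a reservation level is the idea behind the index of \citet{weitzman1979}. Budgeted search in trees with additive random weights was studied by \citet{aldous1992} and \citet{pemantle2009}.

\emph{Evolution strategies and coding.} Our two constants are classical. On the high-dimensional sphere model, the $(1,\lambda)$ evolution strategy is most efficient at $\lambda=5$, and the $(1+1)$ strategy at success probability $0.27$; see \citet{beyer2001} for these results of Schwefel and Rechenberg. Those calculations tune given algorithms on one objective. We show that the same constants govern all selection policies on all Lipschitz scores. Building a Gaussian vector from separately selected pieces is also an established device in compression \citep{venkataramanan2014,flamich2020}.

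\emph{Gaussian transport.} Both halves of the main proof use the triangular coupling behind the inequality of \citet{talagrand1996}, whose online character is emphasized by \citet{beigi2025}. The upper bound also uses infimal convolution, as in \citet{maurey1991}, and the hyperbolic cosine supermartingale of \citet{pinelis1994}.

\medskip
\noindent\emph{Organization.} Section~\ref{sec:model} defines the problem and Section~\ref{sec:analysis} states the results. Section~\ref{sec:operator} describes the black-box operator, and Section~\ref{sec:conclusion} discusses limitations. Appendices~\ref{app:local} and~\ref{app:main} contain the proofs.

\section{Model and Problem Formulation}
\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant that may change from line to line. We write $Z$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$.

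\subsection{The Sampler and Its Score}

We use the Euler--Maruyama model of \citet{cao2026}, with steps numbered in the order of traversal and the conditioning signal suppressed:
\begin{equation}
X_t=X_{t-1}+h\,b_t(X_{t-1})+g_t\sqrt h\,\varepsilon_t,\qquad t=1,\dots,T.
\label{eq:sampler}
\end{equation}
Here $X_0\in\R^d$ is fixed and $g_t>0$. A Gaussian initial latent can be included as a first step with zero drift. A verifier $v$ assigns the score $v(X_T)$.

It is convenient to measure time by injected variance. Put
\[
G^2=h\sum_{t=1}^Tg_t^2,\qquad s_t=\frac{h}{G^2}\sum_{i\le t}g_i^2,\qquad w_t=\frac{\sqrt h}{G}\sum_{i\le t}g_i\varepsilon_i .
\]
The noise path $w=(w_1,\dots,w_T)$ determines the score, which we write as $f(w)$. Under plain sampling the $\varepsilon_t$ are independent standard Gaussians, so $w$ is a standard Brownian motion observed at the grid points $0<s_1<\dots<s_T=1$. We denote this law by $\Pp_0$ and set $\|w\|=\max_t|w_t|$.

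\begin{assumption}\label{asm:lip} (Lipschitz score.)
For some $\Lambda>0$, we have $|f(w)-f(w')|\le\Lambda\|w-w'\|$ for all $w,w'$.
\end{assumption}

If the verifier and the drifts are Lipschitz, the discrete Gr\"onwall inequality gives the assumption with $\Lambda=G\,\mathrm{Lip}(v)\exp\bigl(h\sum_t\mathrm{Lip}(b_t)\bigr)$. No smoothness or concavity is required.

\begin{definition}\label{def:q} (Score curve.)
For $z\in\R$, let $q(z)=\inf\{a:\Pp_0(f\le a)\ge\Phi(z)\}$.
\end{definition}

The unsearched score has the law of $q(Z)$, and $\Pp_0(f>q(z))\le\bar\Phi(z)\le\Pp_0(f\ge q(z))$. By Cauchy--Schwarz, the score is a $\Lambda$-Lipschitz function of $(\varepsilon_1,\dots,\varepsilon_T)$ in the Euclidean norm. The Gaussian isoperimetric inequality says that the $r$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$ \citep{ledoux2001}. Hence
\begin{equation}
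0\le q(z+r)-q(z)\le\Lambda r\qquad(r\ge0).
\label{eq:qlip}
\end{equation}

\subsection{Search with Split Steps}

A partly generated path is a \emph{node} $(s,w)$, where $s\in[0,1]$ is the variance injected so far. Each coordinate $w_t$ with $s_t>s$ holds the current partial sum of the noise. Thus $w$ lies in
\[
\cS_s=\{w\in(\R^d)^T: w_t=w_T\text{ whenever }s_t>s\},
\]
a subspace that grows with $s$. For $\xi\in\R^d$, let $\iota_s\xi\in\cS_s$ have coordinates $\xi\,\mathbf 1\{s_t>s\}$.

\begin{definition}\label{def:eval} (Evaluation.)
The search starts from the root $(0,0)$. An \emph{evaluation} takes an existing node $(s,w)$ and a length $0<\ell\le1-s$ such that $(s,s+\ell)$ contains no grid point. It draws a fresh $\xi\sim\mathcal N(0,I_d)$ and creates the child
\[
\bigl(s+\ell,\;w+\sqrt\ell\,\iota_s\xi\bigr).
\]
The edges between the root and a node are its \emph{pieces}, and their number is its \emph{depth}.
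\end{definition}

A candidate for a short piece costs as much as a candidate for a whole step, since scoring either takes one pass through the network. The drift in \eqref{eq:sampler} is not recomputed inside a step, so splitting without selection reproduces $\Pp_0$ exactly.

\begin{definition}\label{def:policy} (Policies.)
A \emph{tree policy} with budget $B$ and depth limit $n$ makes at most $B$ evaluations, chosen adaptively, and outputs a node $(1,\wout)$ of depth at most $n$. It may randomize, and it may know $f$. A \emph{batch policy} is a tree policy that repeats the following operation: at its current node it chooses a length $\ell$ and a count $k$, creates $k$ children of that length, and moves permanently to one of them. We write $\Vt(n,B)$ and $\Vb(n,B)$ for the suprema of $\E f(\wout)$ over the two classes.
\end{definition}

The budget is an integer, while $n\ge T$ may be real or infinite. For a batch policy, depth is the number of sequential rounds and so measures latency. When $n=T$, no step of the output can be split. Batch policies are then the random-search schedules of \citet{cao2026}, with each count fixed on arrival at the step. Tree policies also include stopping within a step, best-of-$N$, beam search, particle resampling and backtracking.

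\section{Analysis of Joint Grid and Budget Allocation}
\label{sec:analysis}

\subsection{The Two Selection Constants}

Keeping the best of $k$ standard normals shifts the mean by $a_k$. Alternatively, one may draw until a value exceeds the threshold $z_k$ defined by $\bar\Phi(z_k)=1/k$. This takes $k$ draws on average and shifts the mean by
\[
m_k=\E[Z\mid Z>z_k]=k\varphi(z_k)\quad(k>1\text{ real}),\qquad m_1=0.
\]
We will see that the squares of the shifts add along a path, so the relevant efficiencies are $a_k^2/k$ and $m_k^2/k$. The first peaks at $k=5$. The second peaks at the solution $K_*\approx3.700$ of $m_k=2z_k$, which has acceptance probability $0.270$. Set
\[
\gamma_5=a_5/\sqrt5\approx0.5201,\qquad \gamma_*=m_{K_*}/\sqrt{K_*}\approx0.6363.
\]

We treat two cases in parallel. In the \emph{batch case}, $V=\Vb$, $c_k=a_k$, $K_{\min}=5$, and $k,K$ are integers. In the \emph{tree case}, $V=\Vt$, $c_k=m_k$, $K_{\min}=K_*$, and $k,K$ are real.

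\begin{lemma}\label{lem:prices} (Prices of depth and evaluations.)
\begin{enumerate}
\item[(i)] In either case, for each $K\ge K_{\min}$ there are $\alpha\ge0$ and $\kappa>0$ such that
\begin{equation}
c_k^2/2\le\alpha+\kappa k\quad\text{for all }k\ge1,\quad\text{with equality at }k=K.
\label{eq:prices}
\end{equation}
For $K=K_{\min}$ one can take $\alpha=0$.
\item[(ii)] A law with density at most $k$ relative to $\mathcal N(0,I_d)$ has a mean of norm at most $m_k$. Moreover, $m_k\le\sqrt{2\log k}$, and $a_k\le m_k$ for integer $k$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:local} proves the lemma. The numbers $\alpha$ and $\kappa$ act as Lagrange multipliers for the depth limit and the budget.

\subsection{Linear Scores}

Consider a score of the form
\begin{equation}
f=\mu+\sum_{t=1}^T\sigma_t\langle u_t,\varepsilon_t\rangle,\qquad |u_t|=1,\quad\sigma_t\ge0,\quad\bsigma=(\sigma_t)\ne0.
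\label{eq:linear}
\end{equation}
Without splitting, the counts $K_t$ earn exactly the water-filling objective $\sum_t\sigma_ta_{K_t}$.

\begin{theorem}\label{thm:linear} (Equal counts on a graded grid.)
In either case, let $K\ge K_{\min}$ and $n=B/K\ge T$. For the score \eqref{eq:linear},
\[
V(n,B)\le\mu+|\bsigma|\,c_K\sqrt n .
\]
If $K=K_{\min}$, the same bound holds for $V(\infty,B)$. Conversely, in the batch case, cut step $t$ into $n_t=1+\lfloor(n-T)\sigma_t^2/|\bsigma|^2\rfloor$ equal pieces and keep the best of $K$ candidates on each. This schedule is feasible, and its expected score is at least $\mu+|\bsigma|\,a_K\sqrt{n-T}$.
\end{theorem}

The proof is in Appendix~\ref{app:local}. Sensitive steps still receive more of the budget, but they receive it as more pieces. The gain now grows like $\sqrt B$, while on the original grid it grows like $\sqrt{\log B}$.

\subsection{The Depth--Budget Law}

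For a nonlinear score, selection moves the state and so changes every later sensitivity. There is no fixed profile $\bsigma$ to put into Theorem~\ref{thm:linear}. However, the linear score has $q(z)=\mu+|\bsigma|z$, so that theorem can be stated in terms of $q$ alone. In this form it holds in general.

\begin{theorem}\label{thm:main} (Depth--budget law.)
Suppose Assumption~\ref{asm:lip} holds. In either case, let $K\ge K_{\min}$ and $n=B/K\ge T$.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} We have
\[
V(n,B)\le q\bigl(c_K\sqrt n\bigr)+C\Lambda\log B.
\]
If $K=K_{\min}$, the same bound holds for $V(\infty,B)$.
\item[(ii)] \emph{Attainment.} If $n\ge2T$, then
\[
V(n,B)\ge q\bigl(c_K\sqrt{n-T}\bigr)-C\Lambda\bigl(c_Kn^{1/6}+\log B\bigr).
\]
In the batch case, this is achieved with exactly $K$ candidates on every piece. In the tree case, it is achieved by a forward pass that accepts each candidate with probability $1/K$, and that finishes by plain sampling if the budget is about to run out.
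\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. Its starting point is that a selected piece can be coupled with a shifted Gaussian of the same mean. The difference has mean zero, and its size does not depend on $d$. Along a path these differences form a martingale with weights $\sqrt\ell$, and the lengths $\ell$ sum to one, so they do not accumulate. Only the shifts do. Selection therefore acts like a drift of total energy $nc_K^2$, and such a drift can approach events of probability about $e^{-nc_K^2/2}$ and no rarer ones. A tree policy chooses its path in hindsight, so for part~(i) we build this coupling into a potential defined on all nodes. For part~(ii), we transport the Gaussian law onto the target event and imitate the transport with a short delay.

\begin{remark}\label{rmk:scale} (Size of the errors.)
The gain $q(c_K\sqrt n)-q(0)$ has natural scale $\Lambda c_K\sqrt n$, and the errors are of lower order on that scale when $n\gg T+\log B$. For example, a verifier that averages Lipschitz scores over the coordinates has $\mathrm{Lip}(v)=O(d^{-1/2})$. Consider any sequence of instances with $\Lambda=O(d^{-1/2})$, $T=o(d)$ and $q(z\sqrt d)\to\bar q(z)$ for each $z$. If $K$ is fixed and $n/d\to\beta>0$, then Theorem~\ref{thm:main} and \eqref{eq:qlip} give the exact limit $V(n,B)\to\bar q(c_K\sqrt\beta)$.
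\end{remark}

\subsection{The Value of Stopping, Backtracking and Splitting}

Taking $K=K_{\min}$ in Theorem~\ref{thm:main} removes the depth limit.

\begin{corollary}\label{cor:free} (Five candidates, or 27 percent.)
Under Assumption~\ref{asm:lip}, for $B\ge10T$,
\begin{align*}
q\bigl(\gamma_5\sqrt{B-5T}\bigr)-C\Lambda B^{1/6}&\le\Vb(\infty,B)\le q\bigl(\gamma_5\sqrt B\bigr)+C\Lambda\log B,\\
q\bigl(\gamma_*\sqrt{B-K_*T}\bigr)-C\Lambda B^{1/6}&\le\Vt(\infty,B)\le q\bigl(\gamma_*\sqrt B\bigr)+C\Lambda\log B.
\end{align*}
\end{corollary}

To reach a given point on the score curve, a stopping policy needs the fraction $\gamma_5^2/\gamma_*^2\approx0.668$ of the budget of the best batch policy. This ratio is the same for every instance. The policy that attains it keeps one trajectory and never revisits a decision.

\begin{corollary}\label{cor:fixed} (Cost of a fixed grid.)
Under Assumption~\ref{asm:lip}, let $B\ge5T$ and $B'=\lceil5T+7.4\,T\log(B/T)\rceil$. Then
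\[
\Vb(\infty,B')\ge\Vt(T,B)-C\Lambda\bigl((B')^{1/6}+\log B\bigr).
\]
\end{corollary}

Indeed, Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:prices}(ii) give $\Vt(T,B)\le q\bigl(\sqrt{2T\log(B/T)}\bigr)+C\Lambda\log B$. Since $B'\ge10T$ and $7.4\gamma_5^2>2$, Corollary~\ref{cor:free} completes the comparison. Thus five candidates per piece match every selection procedure on the original grid, including water-filling, with a per-step budget that is logarithmic in theirs.

\section{The Split Search Operator}
\label{sec:operator}

The policy in Theorem~\ref{thm:main}(ii) uses knowledge of $f$. This section gives a version of splitting that uses only the scores available to ordinary random search. Let $\bar X=X_{t-1}+hb_t(X_{t-1})$, and let $\Psi_t$ be the verifier composed with the one-step denoiser. The sensitivity of \citet{cao2026} is $\sigma_t=g_t\sqrt h\,|\nabla\Psi_t(\bar X)|$. Given a budget of $K$ evaluations for the step, \emph{split search} proceeds as follows.
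\begin{enumerate}
\item Write $K=k_1+\dots+k_r$ with each $k_j\ge2$. Put $\phi=(\sum_ja_{k_j}^2)^{1/2}$, $\ell_j=a_{k_j}^2/\phi^2$ and $y_0=0$.
\item For $j=1,\dots,r$, draw $k_j$ candidates $y=y_{j-1}+\sqrt{\ell_j}\,\xi$. Let $y_j$ be the one that maximizes $\Psi_t(\bar X+g_t\sqrt h\,y)$.
\item Set $X_t=\bar X+g_t\sqrt h\,y_r$.
\end{enumerate}

\begin{proposition}\label{prop:operator} (Gain under exact comparisons.)
Suppose that $\Psi_t$ is $C^2$ with $\|\nabla^2\Psi_t\|_{\mathrm{op}}\le L_t$ everywhere. Then split search satisfies
\[
\E[\Psi_t(X_t)\mid X_{t-1}]-\Psi_t(\bar X)\ge\sigma_t\phi-L_tg_t^2h\,(d+K).
\]
If all $k_j=5$, then $\phi=\gamma_5\sqrt K$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. The hypothesis is the smoothness assumption of \citet{cao2026}, and the remainder has the same order $g_t^2h$ as theirs. Table~\ref{tab:gain} shows that the improvement in the leading term begins at small budgets. Sixteen evaluations with splitting gain as much as thirty-two without it, and this saving requires no variation in sensitivity across steps.

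\begin{table}[ht]
\centering
\caption{Leading-order gain per unit of sensitivity, computed from the tables of \citet{harter1961}.}
\label{tab:gain}
\small
\begin{tabular}{lcccc}
\toprule
Evaluations $K$ & 8 & 16 & 32 & 64\\
\midrule
Random search, $a_K$ & 1.424 & 1.766 & 2.070 & 2.344\\
Split search, $\phi$ & 1.456 & 2.076 & 2.936 & 4.158\\
Counts $k_j$ & $4,4$ & $5,5,6$ & $5,5,5,5,6,6$ & twelve 5s and a 4\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}

When the scheduler chooses the selection grid, noise search has a closed-form value. The model and the verifier enter through the distribution of the unsearched score, and the search enters through the single number $c_K\sqrt n$. All dependence on the instance can be placed in the lengths of the pieces and the ranking of the candidates. The candidate count can be fixed in advance.

The results have three limitations. First, Theorem~\ref{thm:main}(ii) determines the optimal value for a known instance. Its policy uses conditional laws of a rare event, and we do not claim that these can be computed efficiently. With an imperfect verifier the upper bound still applies, but backtracking may then be useful. Second, the errors are measured in units of $\Lambda$, so the law says little once $q$ is nearly flat on that scale. We do not know whether the exponent $1/6$ is optimal. Third, we have not tested split search on trained models.

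\appendix

\section{Proofs of Lemma~\ref{lem:prices}, Theorem~\ref{thm:linear} and Proposition~\ref{prop:operator}}
\label{app:local}

We use two standard facts \citep{ledoux2001}. The Gibbs inequality states that
\begin{equation}
\E_\nu g\le\log\E_\pi e^g+\KL(\nu\|\pi),
\label{eq:gibbs}
\end{equation}
with equality when $d\nu\propto e^g\,d\pi$. Gaussian concentration states that a 1-Lipschitz function $g$ of a standard Gaussian vector has $\E e^{u(g-\E g)}\le e^{u^2/2}$ and variance at most one. Applying \eqref{eq:gibbs} to $ug$ and optimizing over $u$ shows that
\begin{equation}
\E_\pi e^{ug}\le e^{ua+u^2/2}\ \text{ for all }u\ge0\quad\Longrightarrow\quad\E_\nu g\le a+\sqrt{2\KL(\nu\|\pi)}.
\label{eq:transfer}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
\emph{Part (i), tree case.} Write $m=m_k$ and $z=z_k$. Then $dm/dz=m(m-z)$ and $dk/dz=km$. Since $\operatorname{Var}(Z\mid Z>z)=1-m(m-z)$ is positive, the mean excess $m-z>0$ is strictly decreasing in $z$. Also
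\[
\frac{d}{dk}\frac{m^2}{2}=\varphi(z)(m-z),\qquad \frac{d}{dk}\frac{m^2}{k}=\frac{m(m-2z)}{k^2}.
\]
The first formula shows that $m_k^2$ is increasing, and concave where $z\ge0$. The function $m-2z$ is strictly decreasing and has a positive root, so $m_k^2/k$ is maximal at $K_*$. There the tangent to $m_k^2$ passes through the origin. Consequently the function equal to $\gamma_*^2k$ on $[0,K_*]$ and to $m_k^2$ beyond $K_*$ is a concave increasing majorant of $m_k^2$ that vanishes at zero. Half of its supporting line at $K$ gives \eqref{eq:prices}.

\emph{Part (i), batch case.} The values $a_1,\dots,a_6$ are $0$, $0.56419$, $0.84628$, $1.02938$, $1.16296$, $1.26721$ \citep{harter1961}, so $a_k^2/k$ increases up to $k=5$. Let $\delta_k=k(a_k-a_{k-1})$. Deleting one of $k$ normals at random shows that $\delta_k$ is the expected gap between the largest two. This gap is the expected mean excess over the second largest. The second largest increases stochastically with $k$, so $\delta_k$ is nonincreasing. For $k\ge6$ we get $2\delta_k\le2\delta_6<1.26<a_k$, and hence
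\[
a_k^2-a_{k-1}^2=(a_k+a_{k-1})\delta_k/k<a_k^2/k.
\]
Thus $a_k^2/k$ decreases from $k=5$ onward. It follows that, for $k\ge6$,
\[
\frac{a_{k+1}^2-a_k^2}{a_k^2-a_{k-1}^2}\le\frac{a_{k+1}+a_k}{a_k+a_{k-1}}\cdot\frac{k}{k+1}\le\sqrt{\frac{k}{k-1}}\cdot\frac{k}{k+1}\le1.
\]
Also $a_6^2-a_5^2<\gamma_5^2$. The sequence equal to $\gamma_5^2k$ for $0\le k\le5$ and to $a_k^2$ afterward is therefore a concave increasing majorant, and we conclude as before.

\emph{Part (ii).} The case $k=1$ is trivial. For $k>1$, a density $\rho\le k$ and a unit vector $\omega$,
\[
\E\bigl[\rho(\xi)(\langle\omega,\xi\rangle-z_k)\bigr]\le k\,\E(Z-z_k)_+=m_k-z_k,
\]
which bounds the mean. The maximum of $k$ normals has relative density at most $k$, so $a_k\le m_k$. The law of $Z$ given $Z>z_k$ has relative entropy $\log k$, so \eqref{eq:transfer} gives $m_k\le\sqrt{2\log k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
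Take $\alpha,\kappa$ from Lemma~\ref{lem:prices}, so that $\alpha n+\kappa B=nc_K^2/2$. Fix $\theta>0$. To an evaluation that draws $\xi$ for a fraction $\eta$ of step $t$, attach
\[
I=b\langle u_t,\xi\rangle-b^2/2,\qquad b=\theta\sigma_t\sqrt\eta.
\]
The sum of $I$ along the output path equals $\theta(f(\wout)-\mu)-\theta^2|\bsigma|^2/2$.

In a batch of size $k$, the retained candidate has conditional mean $\E I\le ba_k-b^2/2\le a_k^2/2\le\alpha+\kappa k$. Hence the path sum has expectation at most $\alpha n+\kappa B$. For a tree policy, the path sum is at most $\alpha n$ plus the sum of $(I-\alpha)_+$ over all evaluations. Condition on the history before an evaluation and let $p=\Pp(I>\alpha)$. If $p>0$, Lemma~\ref{lem:prices} gives
\[
\E(I-\alpha)_+\le p\bigl(bm_{1/p}-b^2/2-\alpha\bigr)\le p\bigl(m_{1/p}^2/2-\alpha\bigr)\le\kappa .
\]
So the same bound holds. Optimizing over $\theta$ proves the upper bound. When $\alpha=0$, the depth limit was not used.

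The proposed schedule has $\sum_tn_t\le n$, and its gain is $a_K\sum_t\sigma_t\sqrt{n_t}\ge a_K|\bsigma|\sqrt{n-T}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:operator}]
Let $F(y)=\Psi_t(\bar X+g_t\sqrt h\,y)$ and $\beta=L_tg_t^2h$. Then $\|\nabla^2F\|_{\mathrm{op}}\le\beta$, and $\nabla F(0)=\sigma_t\omega$ for a unit vector $\omega$. In round $j$, let $\xi^\circ$ be the draw with the largest projection on $\omega$. It is independent of $y_{j-1}$, with $\E\xi^\circ=a_{k_j}\omega$ and $\E|\xi^\circ|^2\le d+\phi^2$. The retained candidate scores at least as well as this one, so Taylor's theorem gives
\[
\E[F(y_j)-F(y_{j-1})]\ge\sqrt{\ell_j}\,a_{k_j}\bigl(\sigma_t-\beta\,\E|y_{j-1}|\bigr)-\tfrac12\beta\ell_j(d+\phi^2).
\]
The retained draws have joint density at most $\prod_jk_j\le e^{K/e}$ relative to independent Gaussians, and $|y_j|$ is a 1-Lipschitz function of them. By \eqref{eq:transfer}, $\E|y_j|\le\sqrt d+\sqrt{2K/e}$. Summing over $j$ bounds the gain below by
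\[
\sigma_t\phi-\beta\Bigl(\phi\sqrt d+\phi\sqrt{2K/e}+\tfrac12(d+\phi^2)\Bigr).
\]
Lemma~\ref{lem:prices} gives $\phi\le0.53\sqrt K$, so the expression in parentheses is at most $0.77d+0.87K$.
\end{proof}

\section{Proof of the Depth--Budget Law}
\label{app:main}

Write $c=c_K$. We have $B\ge4$, and Lemma~\ref{lem:prices}(ii) gives $c^2\le2\log K\le K$. In particular, $nc^2\le B$ and $c\le\sqrt{2\log B}$.

\subsection{Two Auxiliary Lemmas}

The first lemma is an exponential form of Talagrand's inequality. Its proof is the usual transport proof of the Pr\'ekopa--Leindler inequality.

\begin{lemma}\label{lem:transport} (Triangular transport.)
Let $\nu$ have density $\rho\le H$ relative to $\mathcal N(0,I_N)$, and let $\zeta\sim\mathcal N(0,I_N)$. There is a vector $\Delta=\Delta(\zeta)$, whose $i$th coordinate depends only on $\zeta_1,\dots,\zeta_i$, such that $\zeta+\Delta\sim\nu$ and
\[
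\E e^{|\Delta|^2/8}\le\sqrt H,\qquad \Pp\bigl(|\Delta|>\sqrt{2\log H}+x\bigr)\le e^{-x^2/8}\quad(x>0).
\]
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$ and first take $N=1$. Let $Q$ be the increasing map that carries $\mathcal N(0,1)$ to $\nu$. Differentiating the identity between distribution functions gives $\rho(Q)\varphi(Q)Q'=\varphi$ almost everywhere. Put $Q_\lambda(x)=\lambda Q(x)+(1-\lambda)x$. Then
\[
Q_\lambda^2=\lambda Q^2+(1-\lambda)x^2-\lambda(1-\lambda)(Q-x)^2,\qquad (Q')^\lambda\le Q_\lambda'.
\]
Since $Q_\lambda$ is increasing,
\[
\int\rho(Q)^{-\lambda}e^{\lambda(1-\lambda)(Q-x)^2/2}\varphi(x)\,dx=\int(Q')^\lambda\varphi(Q_\lambda)\,dx\le\int Q_\lambda'\,\varphi(Q_\lambda)\,dx\le1.
\]
For general $N$, construct $Y=\zeta+\Delta$ one coordinate at a time. Obtain $Y_i$ from $\zeta_i$ by the increasing map onto the conditional law under $\nu$ given $Y_1,\dots,Y_{i-1}$. The conditional densities multiply to $\rho(Y)\le H$. Applying the last display successively, from the last coordinate to the first, gives
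\[
\E e^{\lambda(1-\lambda)|\Delta|^2/2}\le H^\lambda .
\]
The choice $\lambda=1/2$ proves the first claim. For the second, put $x_0=\sqrt{2\log H}$, $x_1=x_0+x$ and $\lambda=(x_1^2-x_0^2)/(2x_1^2)$. Markov's inequality bounds the probability by $\exp\bigl(-(x_1^2-x_0^2)^2/(8x_1^2)\bigr)\le e^{-x^2/8}$.
\end{proof}

The second lemma controls the score on events of small probability.

\begin{lemma}\label{lem:crude} (Second moment.)
Every tree policy with budget $B$ has $\E(f(\wout)-q(0))^2\le5\Lambda^2B$.
\end{lemma}

\begin{proof}
Let $F=\exp\bigl((f-q(0))^2/(4\Lambda^2)\bigr)$. By \eqref{eq:qlip}, its mean under $\Pp_0$ is at most $\E e^{Z^2/4}=\sqrt2$. Give each node a weight equal to the mean of $F$ when the node is completed by plain sampling. A new child has the same expected weight as its parent, so an evaluation at most doubles the expected total weight of the tree. Hence $\E F(\wout)\le2^{B+1/2}$. Jensen's inequality finishes the proof.
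\end{proof}

\subsection{The Upper Bound}

Take $\alpha,\kappa$ from Lemma~\ref{lem:prices} and put
\[
R=\alpha n+\kappa B=nc^2/2,\qquad L=2\log B,\qquad M=\bigl(\sqrt{R+1}+2L\bigr)^2,
\]
\[
z=\sqrt{2M},\qquad r=4\bigl(L+\log(2M)\bigr).
\]
Then $z\le c\sqrt n+C\log B$ and $r\le C\log B$. We will show that the output is unlikely to reach the score
\[
\bar f=q(z)+\Lambda(r+1).
\]

\emph{The potential.} Let $W$ be a standard Brownian motion in $\R^d$. Plain sampling completes the node $(s,w)$ to $w+W^s$, where $W^s=\bigl(W((s_t-s)_+)\bigr)_{t\le T}$. Define
\[
\psi(s,w)=\log\Bigl(e^{-M}+\E\min\bigl\{1,\,(f(w+W^s)-q(z))_+/\Lambda\bigr\}\Bigr).
\]
This function is continuous and takes values in $[-M,\log2]$. By independence of increments, for every admissible length $\ell$ and $\zeta\sim\mathcal N(0,I_d)$,
\begin{equation}
\E\exp\psi\bigl(s+\ell,w+\sqrt\ell\,\iota_s\zeta\bigr)=\exp\psi(s,w).
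\label{eq:harmonic}
\end{equation}
Next define a penalty on discrepancies $y\in\cS_s$:
\[
\Pi_0(s,y)=e^{-Ls}\cosh(|y_T|/4),\qquad
\Pi(s,y)=\begin{cases}\min\{M,\Pi_0(s,y)\},&\|y\|\le r,\\ M,&\|y\|>r.\end{cases}
\]
By the choice of $r$, we have $\Pi_0(s,y)\ge M$ whenever $|y_T|>r$. The potential of a node is
\[
U(s,w)=\inf_{y\in\cS_s}\bigl\{\psi(s,w-y)+\Pi(s,y)\bigr\}.
\]
It is bounded. It is also measurable, being an infimum of continuous functions on each of the finitely many time intervals where $\cS_s$ is constant. We have
\begin{equation}
U(0,0)\le2-M,\qquad U(1,w)\ge0\ \text{ whenever }f(w)\ge\bar f.
\label{eq:ends}
\end{equation}
For the first inequality, take $y=0$ and use $\bar\Phi(z)\le e^{-M}$. For the second, if $\|y\|\le r$ then $f(w-y)\ge q(z)+\Lambda$, so $\psi(1,w-y)\ge0$. If $\|y\|>r$, then $\psi+\Pi\ge-M+M=0$.

The next lemma is the key step. It says that a selection can raise the potential only through its mean.

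\begin{lemma}\label{lem:key} (Only the mean matters.)
Fix a node $(s,w)$ and an admissible length $\ell$, and let $I(\xi)=U(s+\ell,w+\sqrt\ell\,\iota_s\xi)-U(s,w)$.
\begin{enumerate}
\item[(i)] For $\xi\sim\mathcal N(0,I_d)$, we have $\E e^{I(\xi)}\le1$.
\item[(ii)] If $\nu$ has mean $m$ and density at most $B^2$ relative to $\mathcal N(0,I_d)$, then $\E_\nu I\le|m|^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y\in\cS_s\subseteq\cS_{s+\ell}$. For part~(i), use the same $y$ in the infimum at the child. The penalty is nonincreasing in time, so \eqref{eq:harmonic} bounds the mean of $e^U$ at the child by $e^{\psi(s,w-y)+\Pi(s,y)}$. Now take the infimum over $y$.

For part~(ii), Lemma~\ref{lem:transport} represents $\xi\sim\nu$ as $\zeta+\Delta$, with $\E e^{|\Delta|^2/8}\le B$ and $\E\Delta=m$. Put $D=\Delta-m$. Jensen's inequality gives $e^{|m|^2/8}\le B$, and $|D|^2\le2|\Delta|^2+2|m|^2$. Hence
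\begin{equation}
\E D=0,\qquad \E e^{|D|^2/16}\le B^2=e^L.
\label{eq:D}
\end{equation}
At the child, use the discrepancy $y'=y+\sqrt\ell\,\iota_sD$. This gives
\begin{equation}
U\bigl(s+\ell,w+\sqrt\ell\,\iota_s\xi\bigr)\le\psi\bigl(s+\ell,w-y+\sqrt\ell\,\iota_s(\zeta+m)\bigr)+\Pi(s+\ell,y').
\label{eq:split}
\end{equation}
The law of $\zeta+m$ has relative entropy $|m|^2/2$. By \eqref{eq:gibbs} and \eqref{eq:harmonic}, the first term on the right has mean at most $\psi(s,w-y)+|m|^2/2$.

We claim that $\E\Pi(s+\ell,y')\le\Pi(s,y)$. This is clear if $\Pi(s,y)=M$. Otherwise $\|y\|\le r$ and $\Pi(s,y)=\Pi_0(s,y)$. Every coordinate in which $y'$ differs from $y$ equals $y'_T$, so $\|y'\|>r$ forces $|y'_T|>r$. Therefore $\Pi(s+\ell,y')\le\Pi_0(s+\ell,y')$ in all cases.

The Hessian of $x\mapsto\cosh|x|$ has norm at most $\cosh|x|$, and $\cosh|x+uY|\le e^{u|Y|}\cosh|x|$ for $u\ge0$. For any mean-zero $Y$, Taylor's formula with integral remainder thus gives
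\[
\E\cosh|x+Y|\le\cosh|x|\;\E\bigl[e^{|Y|}-|Y|\bigr]\le\cosh|x|\;\E e^{|Y|^2}.
\]
Take $x=y_T/4$ and $Y=\sqrt\ell D/4$. Since $\ell\le1$, Jensen's inequality and \eqref{eq:D} give $\E e^{|Y|^2}\le e^{\ell L}$. Hence $\E\Pi_0(s+\ell,y')\le\Pi_0(s,y)$, which proves the claim. Take expectations in \eqref{eq:split}, and then the infimum over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $I_i$ be the change of potential from parent to child in evaluation $i$. The sum of these changes along the output path is $\Sigma=U(1,\wout)-U(0,0)$. By Lemma~\ref{lem:key}(i) and a union bound, all $I_i\le L$ except with probability $Be^{-L}=1/B$. Set $\lambda=L/\sqrt M\le1/2$. We show that, in both cases, with probability at least $1-2/B$,
\begin{equation}
\Sigma\le(1+2\lambda)(R+1)+L^2/\lambda.
\label{eq:sum}
\end{equation}

\emph{Tree case.} Condition on the history before an evaluation, including the choice of node and length. Let $p=\Pp(I>\alpha)$. If $p\ge B^{-2}$, apply Lemma~\ref{lem:key}(ii) and Lemma~\ref{lem:prices} to the Gaussian law conditioned on $I>\alpha$. This gives
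\[
\E(I-\alpha)_+\le p\bigl(m_{1/p}^2/2-\alpha\bigr)\le\kappa.
\]
If $p<B^{-2}$, then Lemma~\ref{lem:key}(i) and \eqref{eq:gibbs} give $\E(I-\alpha)_+\le p\log(1/p)\le\sqrt p\le1/B$.

So the variables $Y_i=\min\{(I_i-\alpha)_+,L\}$ have conditional means at most $\kappa+1/B$. Using $e^x\le1+(1+\lambda)x$ for $0\le x\le\lambda$, we obtain
\[
\E\exp\Bigl(\frac\lambda L\sum_iY_i\Bigr)\le\exp\Bigl(\frac\lambda L(1+\lambda)(\kappa B+1)\Bigr).
\]
By Markov's inequality, $\sum_iY_i\le(1+\lambda)(\kappa B+1)+L\log B/\lambda$ except with probability $1/B$. When all $I_i\le L$, we have $\Sigma\le\alpha n+\sum_iY_i$. This proves \eqref{eq:sum}.

\emph{Batch case.} Condition on the history before a batch, including its length and its size $k$. The law $\pi$ of the retained draw has relative density at most $k\le B$. Its projection on a unit vector $\omega$ is at most the maximum of $k$ standard normals. By Gaussian concentration,
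\begin{equation}
\E_\pi e^{u\langle\omega,\xi\rangle}\le e^{ua_k+u^2/2}\qquad(u\ge0).
\label{eq:subg}
\end{equation}
Let $\tilde I=\min\{I,L\}$. We claim that
\begin{equation}
\frac1\lambda\log\E_\pi e^{\lambda\tilde I}\le\frac{a_k^2}{2(1-\lambda)}\le\frac{\alpha+\kappa k}{1-\lambda}.
\label{eq:batch}
\end{equation}
We may assume that $\E_\pi e^{\lambda\tilde I}\ge1$. The tilted law $d\nu\propto e^{\lambda\tilde I}d\pi$ then has density at most $Be^{L/2}=B^2$ relative to the Gaussian. Write $\KL(\nu\|\pi)=x^2/2$ with $x\ge0$. By \eqref{eq:transfer} and \eqref{eq:subg}, the mean of $\nu$ has norm at most $a_k+x$. The equality case of \eqref{eq:gibbs} and Lemma~\ref{lem:key}(ii) give
\[
\frac1\lambda\log\E_\pi e^{\lambda\tilde I}=\E_\nu\tilde I-\frac{x^2}{2\lambda}\le\frac{(a_k+x)^2}{2}-\frac{x^2}{2\lambda}\le\frac{a_k^2}{2(1-\lambda)},
\]
which is \eqref{eq:batch}.

Consequently the running product of $\exp\bigl(\lambda\tilde I-\lambda(\alpha+\kappa k)/(1-\lambda)\bigr)$ over the batches is a supermartingale. The sum of $\alpha+\kappa k$ over the batches is at most $R$. By Markov's inequality, the sum of $\tilde I$ is at most $R/(1-\lambda)+\log B/\lambda$ except with probability $1/B$. Since $1/(1-\lambda)\le1+2\lambda$, this proves \eqref{eq:sum}.

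\emph{Conclusion.} The right side of \eqref{eq:sum} is at most $R+1+3L\sqrt{R+1}+2L^2$, which is less than $M-2$. By \eqref{eq:ends}, it follows that $\Pp(f(\wout)\ge\bar f)\le2/B$. Since $\bar f\ge q(0)$, Lemma~\ref{lem:crude} and Cauchy--Schwarz give
\[
\E f(\wout)\le\bar f+\sqrt{10}\,\Lambda\le q(c\sqrt n)+C\Lambda\log B,
\]
where the last step uses \eqref{eq:qlip}. The depth limit entered only through the term $\alpha n$, so it is not needed when $K=K_{\min}$ and $\alpha=0$.
\end{proof}

\subsection{Attainment}

A \emph{selection} assigns independent standard normal scores to the candidates for one piece. In the batch case it keeps the best of $K$. In the tree case it keeps the first whose score exceeds $z_K$. In both cases the retained score has mean $c$ and variance at most one. We first show that selections can imitate any prescribed shift.

\begin{lemma}\label{lem:shift} (Imitating a shift.)
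Fix a time interval with no interior grid point, and a vector $u\in\R^d$. Using $1+\lfloor|u|^2/c^2\rfloor$ selections, a policy can generate the noise on this interval so that its increment, divided by the square root of the length, equals
\[
\zeta+u+D.
\]
Here $\zeta\sim\mathcal N(0,I_d)$ is known to the policy, $\E D=0$, and $\E|D|^2\le2$.
\end{lemma}

\begin{proof}
Write $u=|u|\omega$ with $|\omega|=1$. Cut the interval into $k=1+\lfloor|u|^2/c^2\rfloor$ equal pieces, and put $\theta=|u|/(c\sqrt k)<1$. Give a candidate $\xi$ the score
\[
Y=\theta\langle\omega,\xi\rangle+\sqrt{1-\theta^2}\,\eta,
\]
where $\eta$ is an auxiliary standard normal. Then $\langle\omega,\xi\rangle=\theta Y+\sqrt{1-\theta^2}\,Y'$, where $Y$, $Y'$ and the component of $\xi$ orthogonal to $\omega$ are independent standard Gaussians. Selection changes only the law of $Y$.

Let $\Xi$ be $k^{-1/2}$ times the sum of the retained draws. Its component $\Xi^\perp$ orthogonal to $\omega$ is standard Gaussian. Its projection $\langle\omega,\Xi\rangle$ has mean $\theta c\sqrt k=|u|$ and variance at most one. With a further auxiliary normal $\eta'$, take $\zeta=\Xi^\perp+\eta'\omega$ and $D=(\langle\omega,\Xi\rangle-|u|-\eta')\omega$.
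\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put
\[
J=\lceil n^{2/3}\rceil,\qquad n'=n-1-\sqrt{2n\log B},\qquad A=c\sqrt{(n'-T-J)_+},\qquad z=A-2-\sqrt{8\log B}.
\]
We have $c\sqrt{n-T}-A\le c(n-n'+J)/\sqrt{n-T}$. Since $n-T\ge n/2$ and $c\le\sqrt{2\log B}$, it follows that
\[
z\ge c\sqrt{n-T}-C(cn^{1/6}+\log B).
\]
By \eqref{eq:qlip}, it is enough to achieve an expected score of $q(z)-C\Lambda(cn^{1/6}+1)$. If $z\le0$, use one piece per step with scores independent of the noise. This reproduces plain sampling, whose mean is at least $q(0)-\Lambda$. Assume from now on that $z>0$.

\emph{The target.} Divide $[0,1]$ into $J$ equal \emph{slots}, and cut these at the grid points. This yields at most $T+J$ \emph{cells}, with lengths $\ell_i$ in time order. A vector $\xi=(\xi_i)$ of standardized cell increments determines a path $w(\xi)$ through the partial sums of $\sqrt{\ell_i}\,\xi_i$. Let $\nu$ be the standard Gaussian law of $\xi$ conditioned on $f(w(\xi))\ge q(z)$. This event has probability at least
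\[
\bar\Phi(z)\ge\varphi(z+1)\ge e^{-(z+2)^2/2}.
\]
Lemma~\ref{lem:transport} therefore provides shifts $\Delta_i\in\R^d$, each depending only on $\zeta_1,\dots,\zeta_i$, such that for independent standard Gaussian $\zeta_i$,
\begin{equation}
f(w(\zeta+\Delta))\ge q(z)\ \text{ almost surely},\qquad\Pp(|\Delta|>A)\le1/B.
\label{eq:target}
\end{equation}

\emph{The policy.} The shift $\Delta_i$ is known only after cell $i$ has been generated, so we apply it one slot late. For slot $j$, put
\[
\delta_j=\sum_{i\in\text{slot }j}\sqrt{\ell_i}\,\Delta_i,\qquad e_j=\sum_{i\in\text{slot }j}|\Delta_i|^2,
\]
and let $\delta_0=0$ and $e_0=0$. By Cauchy--Schwarz, $|\delta_j|^2\le e_j/J$. Generate the cells in order by Lemma~\ref{lem:shift}. For a cell $i$ in slot $j+1$, use the shift
\[
u_i=\begin{cases}J\sqrt{\ell_i}\,\delta_j,&e_0+\dots+e_j\le A^2,\\0,&\text{otherwise}.\end{cases}
\]
Here the $\Delta_i$ are computed from the vectors $\zeta_i$ that the lemma returns. Each $u_i$ is determined by earlier cells. Given the past, $\zeta_i$ is standard Gaussian and $D_i$ has mean zero. Hence the $\zeta_i$ are independent, and \eqref{eq:target} applies to them.

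\emph{Feasibility.} When slot $j+1$ uses nonzero shifts, their squared norms sum to $J|\delta_j|^2\le e_j$. Thus $\sum_i|u_i|^2\le A^2$ on every run, and the number of pieces is at most
\[
T+J+A^2/c^2=n'\le n.
\]
In the batch case, the cost is therefore at most $nK=B$.

In the tree case the cost is random, and we add a safeguard. Before each evaluation, check whether the remaining budget equals the number of unfinished solver steps. If it does, finish each of those steps with one unsearched piece. This respects both the budget and the depth limit. The safeguard is triggered only if the unguarded policy would make at least $B$ evaluations. In that event, fewer than $n'$ of the first $B-1$ scores exceed $z_K$. The number of such scores is binomial with mean in $[n-1,n]$. The Chernoff bound shows that this event has probability at most $\exp\bigl(-(n-1-n')^2/(2n)\bigr)=1/B$.

\emph{The score.} Let $\mathcal E$ be the event that $|\Delta|\le A$ and the safeguard is not triggered. Then $\Pp(\mathcal E^c)\le2/B$. On $\mathcal E$, the output is $w(\zeta+u+D)$, and the terms $\sqrt{\ell_i}\,u_i$ in slot $j+1$ sum to $\delta_j$.

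Consider a partial sum of $\sqrt{\ell_i}(\Delta_i-u_i)$ that ends in slot $j$. It consists of a fraction of $\delta_{j-1}$ and a partial sum of the terms that define $\delta_j$. Its norm is therefore at most
\[
\bigl(\sqrt{e_{j-1}}+\sqrt{e_j}\bigr)/\sqrt J\le A\sqrt{2/J}\le\sqrt2\,cn^{1/6}.
\]
The partial sums of $\sqrt{\ell_i}\,D_i$ in the unguarded policy form a martingale with second moment at most $2\sum_i\ell_i=2$. By Doob's inequality, their largest norm has mean at most $2\sqrt2$. Assumption~\ref{asm:lip} and \eqref{eq:target} now give
\[
\E\bigl[(q(z)-f(\wout))\mathbf 1_{\mathcal E}\bigr]\le\Lambda\bigl(\sqrt2\,cn^{1/6}+2\sqrt2\bigr).
\]
Finally, $0<z\le\sqrt B$, so \eqref{eq:qlip}, Lemma~\ref{lem:crude} and Cauchy--Schwarz give
\[
\E\bigl[|q(z)-f(\wout)|\mathbf 1_{\mathcal E^c}\bigr]\le\Lambda\bigl(\sqrt B+\sqrt{5B}\bigr)\sqrt{2/B}\le5\Lambda.
\]
Adding the last two bounds completes the proof.
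\end{proof}

\end{document}
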